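# Secure and Private Over-the-Air Aggregation Without Keys: Optimal Error Scaling Against a Gaussian-Fading Eavesdropper

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated learning (OTA-FL) averages the gradients of $N$ devices with mean squared error (MSE) of order $N^{-2}$, because their signals add coherently. We determine how much of this gain survives when an eavesdropper must learn essentially nothing. We consider one-way, keyless aggregation of bounded $d$-dimensional gradients, with equalized channels to the base station (BS), a fixed average signal-to-noise ratio (SNR), and $b$ channel uses per entry. The eavesdropper has $L\le N$ noiseless antennas, with i.i.d. Gaussian gains unknown to the devices. For a fixed integer $b$ and total-variation leakage $\delta\le N^{-2}$ with $\log(d/\delta)=N^{o(1)}$, we prove that the optimal MSE is $R_bN^{o(1)}$, where $R_0=1$ and $R_i=\max\{LR_{i-1},\sqrt{R_{i-1}}\}/N$. Against one antenna, the MSE therefore decays with exponents $1,3/2,7/4,\ldots$, and no fixed bandwidth restores the exponent $2$. The lower bound covers all nonlinear, randomized and device-dependent codes of every blocklength. The matching scheme is explicit. Up to leakage $\delta$, it reveals only the sum of the gradients, even if the BS and the eavesdropper collude.**

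***Index Terms*—Federated learning (FL), over-the-air computation, semantic security, cooperative jamming, differential privacy (DP).**

## I. Introduction

In wireless FL, a BS repeatedly needs the average of gradients held by many devices. Over-the-air computation lets the multiple access channel form this average [2], [3]. If $N$ devices align their signals, the received amplitude grows linearly in $N$ while the noise stays fixed. One channel use per entry then gives an MSE of order $N^{-2}$.

The same signals are available to an eavesdropper. Yan et al. [1] addressed this risk by scheduling some devices as learners and others as Gaussian jammers. They measured privacy at the BS by DP [4] and security by the eavesdropper's estimation error. Their design assumes that the eavesdropper's channel is known, and they left passive eavesdroppers with uncertain channels for future work. Their security measure comes from Frey et al. [5], who used a jammer that the receiver can decode and left semantic security as an open question. The works [6], [7] obtained MSE-security from correlated noise that cancels at the BS, which requires shared secret randomness. A lattice-based analog variant of encryption is announced in [8].

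Stronger secrecy has been studied for digital messages. Secure computation over a binary adder channel was treated in [9]. Structured jamming, aligned at the legitimate receiver, gives positive secure degrees of freedom [10], [11], even without the eavesdropper's channel state [12]. In [13], a band-limited density was sampled on lattice cosets to hide two summands from a relay. In [14], privacy was shown to reduce the coherent retrieval rate of two databases. These results concern rates for a fixed number of transmitters.

They leave open the question behind the design problem of [1]: how accurately can a large network aggregate at fixed power, if it must be secure and may use any signaling and jamming? To our knowledge, no earlier work gives matching upper and lower bounds for this question.

### A. Contributions

We answer it at the level of the exponent of $N$, for the model of Section II and leakage $\delta\le N^{-2}$. Define

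$$R_0=1,\qquad R_i=\max\Big\{\frac{L}{N}R_{i-1},\ \frac{\sqrt{R_{i-1}}}{N}\Big\}.\tag{1}$$

- ***The accuracy–bandwidth law.*** For fixed SNR, fixed integer $b$, $L\le N$ and $\log(d/\delta)=N^{o(1)}$, the optimal MSE is $R_bN^{o(1)}$. If $L$ and $\log(d/\delta)$ are polylogarithmic in $N$, then $(1+o(1))\log_2\log N$ channel uses per entry are necessary and sufficient to reach $N^{-2}$ up to polylogarithmic factors.
- ***A converse for every code.*** Secrecy forces the signals to add incoherently. We show that the entropy of the resulting self-interference must roughly double whenever the number of interfering devices is squared. The bound is uniform in the model dimension.
- ***A matching design.*** Every device is a learner and occasionally also a jammer. The expected number of scheduled jammers per channel use is $O(L\log^3(bdN/\delta))$. No keys or instantaneous eavesdropper channel state are needed.

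The design builds on aligned jamming [10]–[12], coset sampling [13] and modulo-lattice modulation [15]. Its new ingredients are a shaping law whose energy vanishes with the input range and a leakage bound for sparse jamming. A recursive protocol with a similar doubly exponential gain is known in the shuffle model [16], although there it is beaten by a constant-message protocol. Our converse uses the entropic Ruzsa triangle inequality [17]–[19].

## II. System Model and Preliminaries

### A. Aggregation Framework

*1) Uplink:* There are $N\ge16$ devices, and device $j$ holds $g_j\in[-1,1]^d$. Let $n=bd$, where $b\ge1$ is an integer. Using its own independent randomness, the device sends $X_j=X_j(g_j)\in\mathbb R^n$, with $\mathbb E\|X_j(g)\|^2\le\rho n$ for every $g$. The encoders are otherwise arbitrary, so any fixed division into learners and jammers is allowed. There is no feedback within a round.

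After channel equalization, the BS receives

$$Y=\sum_{j=1}^NX_j+W,\qquad W\sim\mathcal N(0,I_n).$$

It estimates $\bar g=N^{-1}\sum_jg_j$ with error

$$D=\sup_{g_1,\ldots,g_N}\frac1d\,\mathbb E\|\hat g(Y)-\bar g\|^2.$$

*2) Threat model:* A passive eavesdropper with $1\le L\le N$ antennas observes

$$Z=\sum_{j=1}^NG_jX_j^{\mathsf T}\in\mathbb R^{L\times n},\qquad G_j\overset{\text{i.i.d.}}{\sim}\mathcal N(0,I_L).$$

It knows the scheme and $G=(G_1,\ldots,G_N)$. The gains stay constant over the block and are independent of the gradients and transmitted signals. The devices know only their distribution. The BS is honest but curious.

### B. Security and Privacy

Write $\mathrm{TV}$ for the total variation distance between laws.

**Definition 1.** *A scheme is $\delta$-secure if the laws of $(G,Z)$ under any two gradient tuples are within $\mathrm{TV}$ distance $\delta$.*

**Definition 2.** *A scheme is $\delta$-private if the laws of $(G,Y,Z)$ under any two gradient tuples with the same sum are within $\mathrm{TV}$ distance $\delta$.*

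Definition 1 is semantic security, averaged over the fading. Let $D^*$ be the infimum of $D$ over schemes satisfying both definitions.

Logarithms are natural unless a base is shown. The letter $C$ denotes positive constants that depend only on the SNR $\rho$ and may change between occurrences. Fourier transforms use the kernel $e^{-2\pi i\omega t}$.

## III. Theoretical Analysis

In this section, we subtract the known vector $\mathbb EX_j(0)$ from the signal of device $j$. Both receivers can undo this change. The centered signals have total variance at most $\rho n$ and second moment at most $4\rho n$.

### A. Security Analysis

**Lemma 1.** *Consider a $\delta$-secure scheme with $\delta\le N^{-2}$, a set $\mathcal A$ of devices, and arbitrary inputs.*

*(i) The sum is incoherent: $\mathbb E\|\sum_{j\in\mathcal A}X_j(g_j)\|^2\le Cn|\mathcal A|$.*

*(ii) If $L\ge3$, there is an independent random vector $\xi$, whose law depends only on the scheme and $L$, such that $\mathbb E\|\xi\|^2\le CnN/L$ and*

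$$\mathrm{TV}\Big(\sum_{j\in\mathcal A}X_j(g_j)+\xi,\ \sum_{j\in\mathcal A}X_j(0)+\xi\Big)\le\frac1N.$$

*Proof:* See Appendix A. ■

Thus secrecy reduces the received power from order $N^2$ to order $N$. Moreover, noise of power $N/L$ suffices to erase the information in the sum.

### B. Error Analysis

**Theorem 1.** *Let $\delta\le N^{-2}$ and $c=\frac12\log(N/L)$. For every $d$, every $\delta$-secure scheme, and all integers $1\le i\le b$ and $s\ge2$,*

$$\log(N\sqrt D)\ge2^{i-b}\Big(\log N-ic-\frac{2c}{s}\Big)-Cb^2s\log\log N.\tag{2}$$

*Proof:* See Appendix B. ■

The case $i=b$ is a power bound. For $L=1$, it would still allow error $N^{-2}$ with two channel uses per entry. The cases $i<b$ rule this out. They show that devices whose inputs cancel must still fill part of the received signal space with randomness.

## IV. Optimal Aggregation Design

The design treats each gradient entry separately. We first describe one channel use and then combine $b$ of them.

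### A. Low-Energy Coset Shaping

**Lemma 2.** *There is a constant $a_0>0$ with the following property. For $0<a\le a_0$, there are probability laws $\mu_x$ on $x+\mathbb Z$, for $|x|\le a$, with second moment at most $Ca$ and*

$$\hat\mu_x(\omega)=\hat\mu_0(\omega)\qquad\text{for }|\omega|\le1/4.$$

*Proof:* See Appendix C. ■

A sample from $\mu_x$ usually equals $x$. Its rare integer jumps remove all dependence on $x$ at low frequencies.

### B. Random Jammer Scheduling

Set

$$\kappa=\lceil\log(3nN/\delta)\rceil,\qquad p=C_0L\kappa^3/N,$$

where $C_0$ is a sufficiently large absolute constant. Given $x_j\in[-a,a]$, device $j$ forms

$$T_j=V_j+J_j+e_j,\tag{3}$$

where $V_j\sim\mu_{x_j}$, $J_j\sim\mathrm{Bernoulli}(p)$ and $e_j\sim\mathcal N(0,N^{-2})$ are independent. The device acts as a jammer when $J_j=1$.

**Lemma 3.** *Let $a\le a_0$ and $p\le1/2$. The laws of $(G,\sum_jG_jT_j)$ under any $x,x'\in[-a,a]^N$ are within $\mathrm{TV}$ distance $3Ne^{-\kappa}$. If $\sum_jx_j=\sum_jx'_j$, the same bound holds for $(G,\sum_jT_j,\sum_jG_jT_j)$.*

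*Proof:* See Appendix D. ■

Reduction modulo one removes both the jamming and the shaping jumps at the BS. At the eavesdropper they are not aligned, and they conceal the inputs.

### C. Successive Refinement

Let $\Gamma=C_1\kappa^4$, with $C_1=C_1(\rho)$ sufficiently large. Define the resolutions

$$\Delta_0=1,\qquad\Delta_i^2=\min\Big\{\Delta_{i-1}^2,\ \frac\Gamma N\max\{L\Delta_{i-1}^2,\Delta_{i-1}\}\Big\}.\tag{4}$$

**Algorithm 1** (one entry). Start with $\hat g=0$. For $i=1,\ldots,b$:

1. If $\Delta_i=\Delta_{i-1}$, stay silent and skip this stage. Otherwise set $a=1/(4N\Delta_{i-1})$ and $q=8\sqrt\kappa\,\Delta_{i-1}/\Delta_i$.
2. Device $j$ sets $x_j=ag_j$ and sends $qT_j$, using fresh randomness in (3).
3. The BS receives $Y_i$ and reduces $Y_i/q-\hat g/(4\Delta_{i-1})$ modulo one to $r\in[-1/2,1/2)$. It replaces $\hat g$ by $\hat g+4\Delta_{i-1}r$.

Finally, clip $\hat g$ to $[-1,1]$. Only the BS uses $\hat g$, so no feedback is required.

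**Theorem 2.** *For every $d$, $b$ and $0<\delta\le N^{-2}$, Algorithm 1 meets the power constraint, is $\delta$-secure and $\delta$-private, and has error*

$$D\le\min\Big\{\Gamma^bR_b,\ (\Gamma L/N)^{2-2^{1-b}}\Big\}+3N^{-3}.\tag{5}$$

*Proof:* See Appendix E. ■

The two branches of (1) correspond to two power costs. Up to logarithms, each stage improves the resolution by a factor $q$. Jamming limits $q^2$ to $N/L$, and shaping limits it to $N\Delta_{i-1}$.

## V. The Accuracy–Bandwidth Law

### A. Optimal Error

**Theorem 3.** *Fix $\rho>0$ and an integer $b\ge1$. Let $N\to\infty$, with $1\le L\le N$, $\delta\le N^{-2}$ and $\log(d/\delta)=N^{o(1)}$. Then*

$$D^*=R_b\,N^{o(1)}.$$

*The same holds if only $\delta$-security is required. In particular, for $L\le N^{1/3}$,*

$$D^*=\frac{(LN)^{2^{1-b}}}{N^2}\,N^{o(1)}.$$

*Proof:* The upper bound follows from (5), since $\Gamma=N^{o(1)}$ and $R_b\ge N^{-2}$.

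For the lower bound, put $z_i=\log(N\sqrt{R_i})$. Then $z_0=\log N$ and $z_i=\max\{z_{i-1}-c,z_{i-1}/2\}$. This sequence is nonincreasing. The first branch applies while $z_{i-1}\ge2c$, which holds initially. Hence $z_b=2^{i-b}(\log N-ic)$ for some $1\le i\le b$, and one can take $i=1$ when $L\le N^{1/3}$. Apply (2) with this $i$ and $s=\lceil\sqrt{\log N}\rceil$. ■

The table gives the optimal MSE up to $N^{o(1)}$. Its first row follows from uncoded transmission and (9) below.

| Eavesdropper | $b=1$ | $b=2$ | $b=3$ | $b=4$ |
|---|---|---|---|---|
| None | $N^{-2}$ | $N^{-2}$ | $N^{-2}$ | $N^{-2}$ |
| $L=1$ | $N^{-1}$ | $N^{-3/2}$ | $N^{-7/4}$ | $N^{-15/8}$ |
| $L=\sqrt N$ | $N^{-1/2}$ | $N^{-1}$ | $N^{-3/2}$ | $N^{-7/4}$ |

**Corollary 1.** *Fix $\rho$, let $\delta\le N^{-2}$, and let $L$ and $\log(d/\delta)$ be at most $(\log N)^{O(1)}$. Then $b=\lceil\log_2\log N\rceil+1$ suffices for $D^*\le N^{-2}(\log N)^{O(1)}$. Conversely, this accuracy requires $b\ge\log_2\log N-O(\log\log\log N)$.*

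*Proof:* For sufficiency, use the second bound in (5). For necessity, (2) with $i=1$ and $s=4$ gives $2^{-b}\log N=O(b^2\log\log N)$. ■

### B. Differential Privacy

Definition 2 allows the standard use of distributed noise [20]. Suppose that releasing $\bar g+\mathcal N(0,\varsigma^2I_d)$ is $(\epsilon,\zeta)$-DP. Each device adds $\mathcal N(0,N\varsigma^2I_d)$ to its gradient and clips each entry to $[-r,r]$, where $r=1+\varsigma\sqrt{2N\kappa}$. Algorithm 1 is run on the result divided by $r$, and the BS multiplies its estimate by $r$.

**Corollary 2.** *Let $\delta\le N^{-2}$, and let $\bar D$ be the right side of (5). This scheme is $\delta$-secure, and the joint view $(G,Y,Z)$ is $(\epsilon,\zeta+2(1+e^\epsilon)\delta)$-DP. Its root MSE per entry is at most*

$$\varsigma\big(1+N^{-1}+\sqrt{2\kappa N\bar D}\big)+\sqrt{\bar D}.$$

*Proof:* Security is preserved when the inputs are randomized. Clipping occurs with probability at most $Nde^{-\kappa}\le\delta$. By Definition 2, the joint view can therefore be simulated within distance $2\delta$ by giving every device the clipped noisy average. This proves the DP claim. The mean squared clipping error per entry is at most $2N\varsigma^2e^{-\kappa}\le\varsigma^2/N^2$. The triangle inequality bounds the root MSE by $\varsigma+\varsigma/N+r\sqrt{\bar D}$. ■

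Under the hypotheses of Theorem 3, with $b\ge2$ and $L=N^{o(1)}$, we have $\kappa N\bar D\to0$. The scheme then matches the accuracy of the centralized Gaussian mechanism to a factor $1+o(1)$ whenever $\bar D=o(\varsigma^2)$.

## VI. Extension to Other Threat Models

The single-antenna exponents persist under three changes to the model, each taken separately.

**Proposition 1.** *Fix $\rho$ and $b$. In each case below, every $\delta$-secure scheme has $D\ge N^{-2+2^{1-b}-o(1)}$.*

1. *Constant leakage: $\delta\le1/10$ and $d\ge N\log N$.*
2. *Keys with the BS: $\delta\le N^{-2}$, and each device shares a secret key of any length with the BS, the keys being independent across devices.*
3. *Line of sight and unequal path loss: $\delta\le N^{-3}$, and the $G_j\sim\mathcal N(m_j,\beta_j^2I_L)$ are independent, with $1\le\beta_j\le K$ and $\|m_j\|_\infty\le K$ for a fixed $K$.*

*In each case, a $\delta$-secure and $\delta$-private scheme attains this exponent if $L$ and $\log(d/\delta)$ are $N^{o(1)}$.*

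*Proof:* See Appendix F. ■

## VII. Conclusion

We have determined the exponent with which the error of keyless, secure over-the-air aggregation decays in the number of devices. The result covers every fixed integer bandwidth ratio and up to $N$ Gaussian-fading eavesdropper antennas. Sparse integer jamming with coset shaping attains this exponent.

The result is asymptotic, and the logarithmic factors have not been optimized. The design relies on exact equalization and on rare large symbols. Peak power limits, equalization errors, feedback and fractional bandwidth ratios are not covered.

## Appendix A: Proof of Lemma 1

Give device $j$ the input $g$, and give all other devices the input zero.

*(i)* Let $Z_1=\sum_iG_{1i}X_i$ be the signal at the first antenna. The statistic $G_{1j}Z_1$ has mean $\mathbb EX_j(g)$ and second moment at most $CNn$. By security, it can be coupled with its version for $g=0$ so that the two differ with probability at most $\delta$. The Cauchy–Schwarz inequality gives

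$$\|\mathbb EX_j(g)\|\le C\sqrt{\delta Nn}\le C\sqrt{n/N}.$$

The sum over $\mathcal A$ thus has second moment at most $\rho n|\mathcal A|+Cn|\mathcal A|^2/N\le Cn|\mathcal A|$.

*(ii)* The eavesdropper can compute

$$Z^{\mathsf T}G_j/\|G_j\|^2=X_j(g)+\chi^{-1}\sum_{i\ne j}\gamma_iX_i(0).$$

Here $\chi=\|G_j\|$, and the $\gamma_i=\langle G_i,G_j\rangle/\chi$ are i.i.d. standard Gaussians independent of $\chi$. It can also generate fresh copies of $\gamma_j$ and $X_j(0)$ and add the missing term. The result has the law of $X_j(g)+\xi$, where $\xi$ is an independent copy of $\chi^{-1}\sum_{i=1}^N\gamma_iX_i(0)$.

The law of $\xi$ does not depend on $j$, and $\mathbb E\|\xi\|^2\le\rho nN/(L-2)$. Security gives $\mathrm{TV}(X_j(g)+\xi,X_j(0)+\xi)\le\delta$. Now change the inputs in $\mathcal A$ to zero one at a time, using the same $\xi$ at each step. The total distance is at most $N\delta\le1/N$.

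## Appendix B: Proof of Theorem 1

*1) Conventions:* Put $z=\log(N\sqrt D)$. Assign the devices to $N$ slots by a uniformly random permutation. All entropies, mutual informations and independence statements below are conditional on this permutation. The information quantities are therefore unchanged by relabeling slots, even though the encoders may differ.

Let $\theta$ be uniform on $[-1,1]^d$, and let $W,W',W''$ be independent standard Gaussian vectors. For a random vector $A$, define

$$\mathcal H_\sigma(A)=I(A;A+\sigma W)=h(A+\sigma W)-h(\sigma W).$$

This quantity is nonnegative and nonincreasing in $\sigma$. Adding an independent summand to $A$ cannot decrease it. If $A$ is the sum of the signals of $k$ slots, Lemma 1(i) and the Gaussian maximum-entropy bound give

$$\mathcal H_\sigma(A)\le\tfrac n2\log(1+Ck/\sigma^2).\tag{6}$$

We use the Ruzsa triangle inequality in the following form (see [18], [19]). If $F$ is independent of the pair $(A,A')$, then

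$$h(A+A')+h(F)\le h(A-F)+h(A'+F).\tag{7}$$

Indeed, the right side is at least $h(A-F,A'+F)=h(A+A')+h(A'+F\mid A+A')$, and the last term is at least $h(F)$. In our applications, $A'$ and $F$ each contain their own Gaussian summand, so all these entropies are finite.

Suppose that $U$ is the sum of the signals of some slots whose inputs add up to $k\theta$. Give the remaining slots the input zero. Their signals are independent of $(\theta,U,W)$, and $N\hat g/k$ estimates $\theta$ with MSE at most $N^2D/k^2$ per entry. Data processing and the maximum-entropy bound yield

$$I(\theta;U+W)\ge d(\log k-z-1).\tag{8}$$

Taking a single slot shows, without any use of security, that

$$z\ge-Cb.\tag{9}$$

*2) Test inputs:* Let $\ell=\lceil\log N\rceil$, let $\lambda\ge1$ be an integer, and put $M=\lambda(2\ell+1)$. Let $U_0(\theta)$ be the signal of one slot with input $\theta$. Define recursively:

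- $P_t=U_t(\theta')+U'_t(-\theta')$, where $\theta'$ is a fresh uniform input;
- $B_{t+1}$ is the sum of $\lambda\ell$ independent copies of $P_t$;
- $U_{t+1}(\theta)=\sum_{r=1}^\lambda U_t^{(r)}(\theta)+B_{t+1}$.

Different copies use disjoint slots and fresh randomness, apart from an input that is displayed as shared. Thus $U_t=U_t(\theta)$ uses $M^t$ slots, whose inputs add up to $\lambda^t\theta$. The inputs of $B_t$ add up to zero, so $B_t$ is pure interference.

Write $H_t=\mathcal H_1(B_t)$ for $t\ge1$. Since $B_{t+1}$ contains a copy of $B_t$ as an independent summand, $H_{t+1}\ge H_t$. Also, $h(U_t+W\mid\theta)\ge h(B_t+W)$, so (8) gives

$$\mathcal H_1(U_t)\ge H_t+d(t\log\lambda-z-1).\tag{10}$$

*3) One change of scale:* We claim that, for $\sigma\ge1$ and $M^{t+2}\le N$,

$$\mathcal H_\sigma(U_t)\le\mathcal H_{\lambda\sigma}(U_{t+1})+H_{t+2}-H_{t+1}+Cn.\tag{11}$$

Take copies $U^{(0)},\ldots,U^{(\lambda)}$ of $U_t(\theta)$, a copy $\bar U$ of $U_t(-\theta)$, and a copy $B$ of $B_{t+1}$. Let $Q=Q_1+\cdots+Q_\lambda$, where each $Q_r$ is a sum of $\lambda\ell$ fresh copies of $P_t$. Together these use $(2+M+2\lambda^2\ell)M^t\le M^{t+2}$ slots. Put

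$$A_1=\sum_{r=1}^\lambda(U^{(r)}+\bar U),\qquad A_0=\lambda(U^{(0)}+\bar U).$$

Each $A\in\{A_0,A_1\}$ is a sum of $\lambda$ dependent terms $P^{(r)}$, each of which is individually a copy of $P_t$. We first show that $Q$ nearly hides such a sum:

$$I(A;A+Q+W'')\le Cn.\tag{12}$$

Split $W''$ into independent vectors $W_r\sim\mathcal N(0,I_n/\lambda)$. By data processing and the independence of the noises $Q_r+W_r$,

$$I(A;A+Q+W'')\le\sum_{r=1}^\lambda I(P^{(r)};P^{(r)}+Q_r+W_r).$$

For fixed $r$, the $\lambda\ell+1$ summands of $P^{(r)}+Q_r$ are independent. Their individual mutual informations with the noisy sum therefore add up to at most $\mathcal H_{1/\sqrt\lambda}(P^{(r)}+Q_r)$, which is at most $Cn\log N$ by (6). These informations are equal, by relabeling. Each is thus at most $Cn/\lambda$, which proves (12).

Apply (7) with $A=-A_0$, $A'=A_1+B+W'$ and $F=Q+W''$. Using (12) twice,

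$$\begin{aligned}h(A_1-A_0+B+W')&\le h(A_1+B+Q+W'+W'')+Cn\\&\le h(B+Q+W'+W'')+Cn\\&\le h(W)+H_{t+2}+Cn.\end{aligned}\tag{13}$$

For the last line, note that $B+Q$ is a sum of $\lambda\ell+\lambda^2\ell$ independent copies of $P_t$. The vector $B_{t+2}$ contains $2\lambda^2\ell^2$ such copies as independent summands, which is at least as many.

Apply (7) again, now with $A=A_0-A_1$, $A'=\sum_{r\ge1}U^{(r)}+\lambda\sigma W$ and $F=B+W'$. This gives

$$h(\lambda U^{(0)}+\lambda\sigma W)+h(B+W')\le h(A_1-A_0+B+W')+h(U_{t+1}+\lambda\sigma W+W').$$

The left side equals $\mathcal H_\sigma(U_t)+h(\lambda\sigma W)+H_{t+1}+h(W)$. Since $\lambda\sigma\ge1$, the last term on the right is at most $\mathcal H_{\lambda\sigma}(U_{t+1})+h(\lambda\sigma W)+n$. Substituting (13) proves (11).

*4) The doubling inequality:* Let $t\ge1$ and $M^{2t+1}\le N$. Apply (11) at levels $t,\ldots,2t-1$, starting from $\sigma=1$. The differences telescope:

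$$\mathcal H_1(U_t)\le\mathcal H_{\lambda^t}(U_{2t})+H_{2t+1}-H_{t+1}+Cnt.$$

By (6), the first term on the right is at most $\frac n2\log(1+C(2\ell+1)^{2t})\le Cnt\log\ell$. This step depends on incoherence. Combining it with (10) and $H_{t+1}\ge H_t$, we obtain

$$H_{2t+1}\ge2H_t+d(t\log\lambda-z)-Cnt\log\ell.\tag{14}$$

*5) The room left for interference:* Let $B=0$, or let $B=B_t$ with $M^t\le N/(2L)$. We claim that

$$\mathcal H_1(B)/d\le bc-\log N+z+Cb.\tag{15}$$

Let $S=S(\theta)$ be the sum of the signals of $\lfloor N/2\rfloor$ further slots, all with input $\theta$. If $L\le2$, then (6) gives

$$I(\theta;S+B+W)\le\mathcal H_1(S+B)-\mathcal H_1(B)\le nc+Cn-\mathcal H_1(B),$$

and (15) follows from (8).

If $L\ge3$, use Lemma 1(ii) to couple $S+\xi$ with a vector $S^\circ$ whose conditional law given $\theta$ is that of $S(0)+\xi$. Choose the coupling independently of $(B,W)$, with mismatch probability $\alpha\le1/N$. As $S^\circ$ is independent of $\theta$,

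$$I(\theta;S+B+W)\le I(\theta;S+B+W\mid S^\circ)\le h(E)-h(B+W),$$

where $E=S-S^\circ+B+W$. Outside the mismatch event, $E$ equals $-\xi+B+W$, which has second moment at most $CnN/L$. In addition, $\mathbb E\|E\|^2\le CnN$. Conditioning on the mismatch indicator gives

$$h(E)\le\log2+\frac{(1-\alpha)n}{2}\log\frac{CN}{(1-\alpha)L}+\frac{\alpha n}{2}\log\frac{CN}{\alpha}\le nc+Cn.$$

Again, (15) follows from (8).

*6) Completion:* For $i=b$, use (15) with $B=0$. Otherwise put $m=b-i$ and

$$t_j=2^{m-j}s-1\quad(0\le j\le m),\qquad\lambda=\Big\lfloor\frac{\exp(2c/(2^ms))}{2\ell+1}\Big\rfloor.$$

Suppose first that $\lambda\ge1$. Then $M^{t_0+1}\le N/L$, so $B=B_{t_0}$ is admissible in (15). We have $t_{j-1}=2t_j+1$ and

$$\log\lambda\ge\frac{2c}{2^ms}-C\log\ell,\qquad\sum_{j=1}^m2^{j-1}t_j=m2^{m-1}s-(2^m-1).$$

Sum (14) at $t=t_j$ with weights $2^{j-1}$, and use $H_{t_m}\ge0$. The result is

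$$\mathcal H_1(B)/d\ge mc-\frac{2c}s-(2^m-1)z-Cb^22^ms\log\ell.\tag{16}$$

If $\lambda=0$, then $c\le C2^ms\log\ell$. In view of (9), inequality (16) then holds with $B=0$, after increasing $C$.

In either case, (15) and (16) give

$$2^mz\ge\log N-ic-2c/s-Cb^22^ms\log\ell,$$

which is (2).

## Appendix C: Proof of Lemma 2

Let $\operatorname{sinc}t=\sin(\pi t)/(\pi t)$ and $f(t)=\operatorname{sinc}(t)\operatorname{sinc}^3(t/6)$. The transform $\hat f$ is the indicator of $[-1/2,1/2]$ convolved with a probability density on $[-1/4,1/4]$. It equals one for $|\omega|\le1/4$ and zero for $|\omega|\ge3/4$.

Let $w_x$ be the signed measure with mass $f(x+k)$ at $x+k$, for $k\in\mathbb Z$. Poisson summation gives

$$\hat w_x(\omega)=\sum_{m\in\mathbb Z}\hat f(\omega+m)e^{2\pi imx}=1\qquad(|\omega|\le1/4).$$

For $|x|\le a\le1/2$ and $k\ne0$, we have $|f(x+k)|\le C_2ak^{-4}$, where $C_2$ is absolute. For small $a$, define a probability law $u$ on $\mathbb Z$ by $u(k)=4C_2ak^{-4}$ for $k\ne0$, with the remaining mass at zero.

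Set $\mu_x=w_x*u$. This measure has total mass one, and its transform equals $\hat u$ on $[-1/4,1/4]$. It remains to check positivity and energy. For $k\ne0$,

$$\begin{aligned}|\mu_x(x+k)-f(x)u(k)|&\le C_2ak^{-4}+4C_2^2a^2\sum_{j\ne0,k}j^{-4}(k-j)^{-4}\\&\le(C_2a+Ca^2)k^{-4}.\end{aligned}$$

If $a_0$ is small enough, then $f(x)\ge1/2$, and hence $0\le\mu_x(x+k)\le Cak^{-4}$. The mass at $x$ is then at least $1-Ca\ge0$, and the second moment is at most $Ca$.

## Appendix D: Proof of Lemma 3

An extra antenna only helps the eavesdropper, so we may assume $L\ge2$ after adjusting $C_0$. Put $A_j=(1,G_j)\in\mathbb R^{1+L}$. For a group $\mathcal A$ of $k=\lfloor(N-2)/\kappa\rfloor\ge N/(2\kappa)$ devices, define

$$F=\sum_{j\in\mathcal A}A_j(J_j+e_j),\qquad\varepsilon(m,v)=\mathbb E_G\,\mathrm{TV}\big(F+(m,v),F\big),$$

for $m\in\mathbb Z$ and $v\in\mathbb R^L$. The distance is taken conditionally on $G$. The function $\varepsilon$ is even and subadditive.

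*1) One more jammer is hard to detect:* Fix $G$, and let $A$ be the matrix with columns $A_j$, $j\in\mathcal A$. Put $F'=A(J+e')$, where $e'\sim\mathcal N(0,I/(2N^2))$. This vector is a function of the projection of $J+e'$ onto at most $L+1$ dimensions. Since the $J_j$ are independent,

$$\sum_jI(J_j;F')\le I(J;F')\le\tfrac{L+1}2\log(1+2N^2)\le CL\kappa.$$

Let $\tau_j$ be the $\mathrm{TV}$ distance between the laws of $F'$ given $J_j=0$ and given $J_j=1$. Pinsker's inequality gives $I(J_j;F')\ge2p(1-p)^2\tau_j^2\ge p\tau_j^2/2$.

Let $F_{-j}$ be $F$ without its $j$th term. The leverage scores $l_j=A_j^{\mathsf T}(AA^{\mathsf T})^+A_j$ sum to at most $L+1$, and $A_jA_j^{\mathsf T}\preceq l_jAA^{\mathsf T}$. All but at most $2(L+1)$ indices therefore satisfy

$$\sum_{i\ne j}A_iA_i^{\mathsf T}\succeq\tfrac12AA^{\mathsf T}.$$

For such an index, $F_{-j}$ has the law of $F'$ given $J_j=0$, plus independent Gaussian noise. Thus $\mathrm{TV}(F_{-j}+A_j,F_{-j})\le\tau_j$. It follows that

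$$\sum_{j\in\mathcal A}\mathrm{TV}(F_{-j}+A_j,F_{-j})^2\le CL\kappa/p.$$

Average over $G$, and choose the index $j$ with the smallest expected term. The vector $F_{-j}$ does not involve $G_j$. Given $G$, the vector $F$ is $F_{-j}$ plus an independent summand, which cannot increase the distance caused by a fixed shift. For an independent copy $G'$ of $G_j$, Jensen's inequality now gives

$$\mathbb E\,\varepsilon(1,G')^2\le\frac{CL\kappa}{pk}\le\frac{C}{C_0\kappa}=:\eta^2.\tag{17}$$

*2) All moderate shifts are hard to detect:* If $G''$ is another independent copy, then $\mathbb E\,\varepsilon(0,G'-G'')\le2\eta$. By the Paley–Zygmund inequality, $\|G'-G''\|^2\ge L$ with probability at least $1/8$. By rotation invariance, $\varepsilon(0,v)$ depends only on $\|v\|$. Hence $\varepsilon(0,v)\le16\eta$ on some sphere of radius $r\ge\sqrt L$.

Every vector of length at most $2r$ is a sum of two points on this sphere. Subadditivity gives $\varepsilon(0,v)\le C\eta(1+\|v\|/\sqrt L)$. Also, $\varepsilon(1,0)\le\mathbb E\,\varepsilon(1,G')+\mathbb E\,\varepsilon(0,G')\le C\eta$. Consequently,

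$$\varepsilon(m,v)\le C\eta\big(1+|m|+\|v\|/\sqrt L\big).\tag{18}$$

*3) Amplification:* Change the inputs of two devices $j,j'$ from $(x,y)$ to $(x',y')$, where $x+y=x'+y'$. Put $\Lambda=\mu_x\otimes\mu_y-\mu_{x'}\otimes\mu_{y'}$. This signed measure is supported on pairs whose sum lies in $x+y+\mathbb Z$. Therefore

$$\hat\Lambda(\omega+m,\omega'+m)=e^{-2\pi im(x+y)}\hat\Lambda(\omega,\omega'),\qquad m\in\mathbb Z.$$

By Lemma 2, $\hat\Lambda$ vanishes on every square $(m,m)+[-1/4,1/4]^2$.

Let $\phi$ be the probability density proportional to $\operatorname{sinc}^4(t/16)$. Its transform is supported on $[-1/8,1/8]$. Let $T\sim\phi$, and let $S$ be an independent integer variable with $\Pr(S=m)=\phi(m)$. Poisson summation shows that this is a probability law whose transform is supported within $1/8$ of the integers. Both variables have finite first moments.

The law $\Phi$ of $(S+T,-T)$ has its transform supported on the squares above. Hence

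$$\Lambda*\Phi=0.\tag{19}$$

Fix $G$, and push $\Lambda$ and $\Phi$ forward by $(t,t')\mapsto tA_j+t'A_{j'}$, keeping their names. Choose $\kappa$ disjoint groups of $k$ other devices, and let $\nu_1,\ldots,\nu_\kappa$ be the laws of their sums $F$. The difference between the two laws of $\sum_iA_iT_i$ is $\Lambda*\nu_1*\cdots*\nu_\kappa$, convolved with a probability measure. By (19), each $\nu_r$ in this product may be replaced by $\nu_r-\Phi*\nu_r$. The conditional $\mathrm{TV}$ distance is thus at most

$$\prod_{r=1}^\kappa\|\nu_r-\Phi*\nu_r\|_1,$$

where $\|\cdot\|_1$ is the total mass of the absolute value of a measure.

Given $(G_j,G_{j'})$, these factors are independent. Each has expectation at most

$$2\,\mathbb E_{S,T}\,\varepsilon\big(S,\ SG_j+T(G_j-G_{j'})\big).$$

Except with probability $2e^{-\kappa}$, both gain vectors have length at most $\sqrt L+\sqrt{2\kappa}$. By (18), the expectation is then at most $C\eta\sqrt\kappa\le1/e$, provided $C_0$ is large. This change of inputs therefore costs at most $3e^{-\kappa}$.

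Two points of $[-a,a]^N$ with equal sums are connected by at most $N$ such changes: repeatedly transfer mass from an entry above its target to one below, until one of them reaches its target. This proves the second claim.

For the first claim, change one input at a time and discard the first coordinate of $A_j$ and $F$. The same argument applies with $\Lambda=\mu_x-\mu_{x'}$ and $\Phi$ the law of $T$.

## Appendix E: Proof of Theorem 2

*Feasibility.* At an active stage, (4) implies $\Gamma L<N$ and $N\Delta_{i-1}>\Gamma$. Thus $p\le1/2$ and $a\le a_0$ if $C_1$ is large. Moreover,

$$q^2=\frac{64\kappa N}{\Gamma}\min\{1/L,\Delta_{i-1}\}\le N.$$

By Lemma 2, the transmit power is at most $Cq^2(a+p+N^{-2})\le C\kappa^4/\Gamma\le\rho$.

*Leakage.* Given $G$ and the inputs, the channel uses are independent. By Lemma 3, each of the two leakages is at most $3nNe^{-\kappa}\le\delta$.

*Accuracy.* Suppose that $|\hat g-\bar g|\le\Delta_{i-1}$ before an active stage. Modulo one, the quantity formed by the BS is

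$$\frac{\bar g-\hat g}{4\Delta_{i-1}}+w,\qquad w\sim\mathcal N(0,N^{-1}+q^{-2}).$$

The variance of $w$ is at most $2/q^2$. Except with probability $2e^{-\kappa}$,

$$|w|\le\frac{2\sqrt\kappa}{q}=\frac{\Delta_i}{4\Delta_{i-1}}<\frac14.$$

In that case there is no wraparound, and the updated error is $4\Delta_{i-1}|w|\le\Delta_i$. After clipping, the squared error never exceeds $4$. Hence

$$D\le\Delta_b^2+8be^{-\kappa}\le\Delta_b^2+3N^{-3}.$$

Induction in (4) gives $\Delta_b^2\le\Gamma^bR_b$. Since $\Delta_{i-1}\le1$, it also gives $\Delta_i^2\le(\Gamma L/N)\Delta_{i-1}$, and therefore $\Delta_b^2\le(\Gamma L/N)^{2-2^{1-b}}$.

## Appendix F: Proof of Proposition 1

For the lower bounds, keep only the first antenna. With $L=1$, Appendix B uses security only through (6), always with $\sigma^2\ge1/N$. Its proof is unchanged if $Cn$ is added to the right side of (6).

*Case 1.* The matrix $\sum_j\operatorname{Cov}X_j(0)$ has trace at most $\rho nN$. Its eigenvectors with eigenvalues at most $\rho n$ span a subspace $\mathcal V$ of codimension at most $N$.

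Fix any inputs and a unit vector $u\in\mathcal V$. Given the signals, $\langle Z_1,u\rangle$ is centered Gaussian with variance $V=\sum_j\langle X_j,u\rangle^2$. Under zero inputs, $|\langle Z_1,u\rangle|\le10\sqrt{\rho n}$ with probability at least $0.99$. By security, the probability is at least $0.89$ under the chosen inputs. Given $V>10^4\rho n$, it is at most $0.08$. Hence $\Pr(V\le10^4\rho n)\ge1/2$.

Let $S$ be the sum of $k$ signals. Then $\langle S,u\rangle^2\le kV$ and $\operatorname{Var}\langle S,u\rangle\le\rho nk$. Chebyshev's inequality now forces $|\langle\mathbb ES,u\rangle|\le C\sqrt{nk}$. As $u$ was arbitrary, the projection of $S$ onto $\mathcal V$ has second moment at most $Cnk$.

The remaining coordinates contribute at most $\frac N2\log(1+4\rho nN^2)$ to $\mathcal H_\sigma(S)$. This is at most $Cn$, because $n\ge N\log N$. We obtain (6) with the permitted extra term.

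*Case 2.* For the eavesdropper, the keys are part of the devices' independent randomness, so Lemma 1(i) still holds. In Appendix B, condition on all keys as well as on the permutation. Independence, relabeling symmetry and (8) are preserved. Conditioning cannot increase the entropy in (6), so that bound also holds.

*Case 3.* In Appendix A(i), use the statistic $(G_{1j}-m_{1j})Z_1/\beta_j^2$. Its mean is $\mathbb EX_j(g)$ and its second moment is at most $CN^2n$, where constants may now depend on $K$. Since $\delta\le N^{-3}$, Lemma 1(i) follows as before.

*Achievability.* In Cases 1 and 2, apply Theorem 2 with leakage $\min\{\delta,N^{-2}\}$.

In Case 3, inequality (17) remains valid. For $\|v\|\le1$, the likelihood ratio of $G'+v$ with respect to $G'$ has second moment at most $e$. The Cauchy–Schwarz inequality gives

$$\varepsilon(0,v)\le\mathbb E\,\varepsilon(1,G'+v)+\mathbb E\,\varepsilon(1,G')\le3\eta.$$

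By subadditivity, (18) holds with $\eta\sqrt L$ in place of $\eta$. The tail bound on $\|G_j\|$ changes only by a constant factor. The construction therefore works with $L^2$ in place of $L$ in $p$ and in (4). For $L=N^{o(1)}$, this leaves the exponent unchanged.
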